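# What Grammar Does DOP\* Learn?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The DOP\* estimator of Zollmann and Sima'an weights tree fragments by their use in the shortest derivations of held-out parses. It is consistent because it eventually stores every frequent parse as a single fragment. Consistency therefore says nothing about the remaining fragments, although these are responsible for all generalization.

This paper determines what those fragments converge to when the treebank comes from a probabilistic context-free grammar $p$ with branching recursion that satisfies a non-lattice condition. If ties between shortest derivations are shared evenly, the weights below the start symbol have an explicit limit. A phrase $s$ receives a weight of order $p(s)^\alpha$, where $\alpha<1$ is the exponent that makes the grammar critical. For every such source, the learned phrases have infinite expected size and obey Zipf's law with exponent one.

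We also find the asymptotic probability that DOP\* gives to an unseen parse. It has the right order of magnitude, but its relative error does not vanish. Finally, we give a rule for breaking ties under which the relative error does vanish, while consistency and linear grammar size are kept.

*Keywords:* Data-Oriented Parsing, shortest derivation, unseen events, critical branching process, Zipf's law

## 1. Motivation

In Data-Oriented Parsing (DOP), all fragments of the parses in a treebank serve as productions of a stochastic tree-substitution grammar (STSG). The original way of weighting them is inconsistent [9], and maximum likelihood merely reproduces the treebank. Zollmann and Sima'an [15] avoided both defects with DOP\*. It extracts fragments from one part of the treebank and counts how often they are needed in the shortest derivations of the other part.

Their consistency proof looks only at parses that occur in both parts, and these have derivations of length one. Yet the reason for preferring DOP\* to maximum likelihood is its treatment of parses that occur in neither part. Moreover, weights are normalized separately for each root label. The noun phrases of a DOP\* grammar thus have total weight one, however rarely they are used. What is this distribution over noun phrases in the limit, and does it give unseen parses their true probabilities?

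We answer both questions for treebanks drawn from a probabilistic context-free grammar (PCFG). The answers rest on a selection effect. DOP\* learns its phrases only from held-out parses that it has failed to memorize. Locally, such parses look like samples from a different, critical grammar. Each has about $\log n$ shortest derivations, where $n$ is the size of the treebank. The handling of ties, which [15] leaves free in a footnote, therefore decides what is learned.

Section 2 fixes the notation and the class of sources. Section 3 recalls DOP\* and related work. Section 4 describes the parses that a large treebank misses. Section 5 derives the limit grammar and the probabilities of unseen parses. Section 6 presents the new rule for ties, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

The *source* is a PCFG with positive production weights, start symbol $S$, and a set $V$ of further nonterminals. For a fragment $f$, we write $|f|$ for the number of productions in it, $p(f)$ for the product of their weights, and $I(f)=-\log p(f)$.

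Let $\Omega_A$ be the set of trees of the source with root $A$ and only terminal leaves. The members of $\Omega=\Omega_S$ are *parses*, and those of $\Omega_A$ with $A\in V$ are *phrases*. A *frame* is a fragment with root $S$ and exactly one nonterminal leaf. A *cut* of a parse $t$ is a pair $(f,s)$ of a frame and a phrase with $f\circ s=t$, where $\circ$ denotes substitution.

We write $N_A(t)$ for the number of nodes of $t$ labeled $A$, and $N_s(t)$ for the number of nodes whose complete subtree is $s$. The letters $c,C$ denote positive constants that may change from line to line. A quantity is $o_P(a_n)$ if its ratio to $a_n$ tends to zero in probability.

### 2.2. The Source

A nonterminal is *recursive* if it is reachable from itself in one or more steps. We make three assumptions throughout.

- **(A1)** The symbol $S$ occurs on no right-hand side. Every nonterminal $A$ is reachable from $S$ and has $|\Omega_A|\ge2$. The expected number of derivation steps is finite.
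- **(A2)** Every member of $V$ is reachable from every recursive nonterminal. Some nonterminal $A$ derives a fragment with two leaves labeled $A$.
- **(A3)** The differences $I(s')-I(s)$, for phrases $s,s'$ with the same root, generate a dense subgroup of $\mathbb R$.

Assumption (A2) allows nonrecursive categories such as parts of speech. Assumption (A3) holds as soon as two of the differences have an irrational ratio.

By (A1), the probabilities of phrases are bounded away from one. Productions of weight one cannot form a cycle, so any connected set of nodes that use them has bounded size. Hence, for all parses and phrases,

$$c|t|\le I(t)\le C|t|. \tag{1}$$

## 3. Overview of DOP\*

### 3.1. The Estimator

The treebank TB consists of $n$ independent parses. For a fixed $r\in(0,1)$, it is split into a held-out corpus HC of size $m=\lceil rn\rceil$ and an extraction corpus EC of size $k=n-m$. A fragment is *attested* if it occurs in a tree of EC. We write $C(t,\mathrm{HC})$ for the number of occurrences of $t$ in HC. Sums over held-out parses count repetitions.

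Each held-out parse that is derivable from attested fragments contributes the fragments of a shortest such derivation. The resulting counts $\mathrm{cnt}(f)$ are normalized for each root label to give weights $\pi(f)$. We write $\hat p(t)$ for the probability of $t$ in this STSG.

If there are several shortest derivations, any number of them may be chosen to share the parse equally [15, footnote 3]. The *even rule* chooses all of them. The *random rule* chooses one uniformly, independently for each held-out occurrence.

A parse is *new* if it is not in EC, and *unseen* if it is not in TB. Let $T$ be a further independent parse from the source. We write $\mathbb P^*$ for the joint law of $(\mathrm{TB},T)$ given that $T$ is new, and $\mathbb P^\circ$ for the joint law given that $T$ is unseen. An estimator is *consistent on unseen parses* if

$$\hat p(T)/p(T)\to1\quad\text{in }\mathbb P^\circ\text{-probability}.$$

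### 3.2. Related Work

Zollmann and Sima'an [15] prove that DOP\* is consistent for all distributions over parses that have $S$ only at the root. They also bound its number of fragments linearly. The work closest to ours is that of Zuidema [16], who asks whether DOP estimators recover the weights of a generating STSG and concludes that they do not. For DOP\* this is visible at the start symbol, where the weight moves to complete parses. We know of no earlier determination of the limit at the other nonterminals, or of the probabilities of unseen parses.

Several of our tools have precedents:

- Renormalization of weighted grammars is treated by Chi [4].
- Critical tilts and subtree frequencies are familiar for branching processes conditioned on their size [1, 8, 13, 14]. Here the condition is absence from a sample.
- The exchange argument in Lemma 4.3 follows the idea of Kesten's ratio limit theorem [11].
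- The Gamma law in Lemma 4.4 is the usual one for occupancy problems with power laws [6, 10]. Relative error on rare events is studied in [12].
- Power laws for random typing, with a source-dependent exponent, are derived in [5].

## 4. The Parses That a Treebank Misses

### 4.1. The Critical Grammar

Put $z_A(\theta)=\sum_{s\in\Omega_A}p(s)^\theta$ and

$$\alpha=\inf\{\theta\ge0: z_S(\theta)<\infty\}.$$

If $B$ is reachable from $A$, then $z_A(\theta)\ge c\,z_B(\theta)$ for $0\le\theta\le1$. Also, $z_S$ is a polynomial in the other sums. By (A2), all the sums are therefore finite as soon as the sum for $S$ or for one recursive nonterminal is.

In that case, give each production $\rho=(A\to\beta)$ the weight $p(\rho)^\theta z_A(\theta)^{-1}\prod_B z_B(\theta)$, where $B$ ranges over the nonterminal occurrences in $\beta$. This PCFG generates $s\in\Omega_A$ with probability $p(s)^\theta/z_A(\theta)$. Let $Q(\theta)$ be its mean matrix on $V$, whose entry $(A,B)$ is the expected number of children labeled $B$ of a node labeled $A$.

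We use the standard criterion [3, 7]: almost sure termination forces the spectral radius of the mean matrix to be at most one, and expected sizes are finite exactly when it is less than one.

**Lemma 4.1** *We have $0<\alpha<1$. All $z_A(\alpha)$ are finite, and $Q(\alpha)$ has spectral radius one.*

*Proof.* The vector $z(\theta)$ is the least nonnegative solution of the system

$$z_A=\sum_{\rho=(A\to\beta)}p(\rho)^\theta\prod_B z_B .$$

The Jacobian of the right-hand side at $z(\theta)$ is similar to $Q(\theta)$. If its spectral radius is less than one, the implicit function theorem gives a positive solution for slightly smaller $\theta$, so $\theta>\alpha$. By (A1) this applies to $\theta=1$.

Let $A$ be recursive. By (A2), it derives a fragment $g$ with exactly two nonterminal leaves, both labeled $A$. For $\alpha<\theta\le1$ we get $z_A(\theta)\ge p(g)z_A(\theta)^2$, so $z_A(\theta)\le1/p(g)$. Monotone convergence gives $z_A(\alpha)<\infty$. Since $z_A(0)=\infty$, it follows that $\alpha>0$.

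The grammar at $\theta=\alpha$ terminates almost surely, so its spectral radius is at most one. The first paragraph excludes a smaller value. □

Let $q$ denote the grammar at $\theta=\alpha$, so that $q(s)=p(s)^\alpha/z_A(\alpha)$ on $\Omega_A$, and let $Q=Q(\alpha)$. This matrix is irreducible on the recursive nonterminals and nilpotent on the others, from which no recursive one is reachable. By the Perron–Frobenius theorem, the solutions of $uQ=u$ form a line spanned by a positive vector. Normalize $u$ and define $\mu$ by

$$\sum_{A\in V}u_A\sum_{\rho:\,\mathrm{root}(\rho)=A}q(\rho)I(\rho)=1,\qquad \mu(s)=u_A\,q(s)\quad(s\in\Omega_A).$$

Note that $\sum_s\mu(s)=\sum_Au_A<\infty$.

**Example** Take $S\to A$ and the productions $A\to AA$, $A\to a$, $A\to b$ with weights $\frac16,\frac12,\frac13$. A phrase has $1.25$ words on average. The differences $\log\frac32$ and $\log12$ give (A3). The exponent solves $4(12^{-\alpha}+18^{-\alpha})=1$, so $\alpha\approx0.778$. In $q$, the production $A\to AA$ has weight $\frac12$.

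### 4.2. Large Trees of the Critical Grammar

In this subsection, $R$ is either $S$ or a recursive nonterminal.

**Lemma 4.2** *There is a constant $C$ such that, for $j\ge2$ and $\lambda\ge1$, the trees $t\in\Omega_R$ of size $j$ that violate one of the inequalities*

$$|N_A(t)-u_AI(t)|\le C\lambda\quad(A\in V),\qquad |N_s(t)-\mu(s)I(t)|\le C\lambda\log j\quad(|s|\le\log j) \tag{2}$$

*have total $q$-mass at most $Cj^Ce^{-\lambda^2/(2j)}$.*

*Proof.* Generate the leftmost derivation under $q$. For a word $w$ of productions, let $N_w$ count its occurrences as a factor of the derivation. If $w$ is the derivation of a phrase $s$, then $N_w=N_s$.

On the event $|t|=j$, each of the following is the value at time $j$ of a martingale with increments bounded by one:

- $N_\rho-q(\rho)N_A$, for a production $\rho$ with root $A$;
- $N_{w\rho}-q(\rho)N_w$, where $w$ is nonempty and $w\rho$ is a prefix of the derivation of a phrase.

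For the second, note that an occurrence of $w$ is always followed by an expansion of the root of $\rho$.

Phrases of size at most $\log j$ give rise to at most $Cj^C$ martingales. By Azuma's inequality [2], outside a set of the stated mass they are all at most $\lambda$ in absolute value.

Counting nodes as children then gives $N=NQ+O(\lambda)$ for the vector $N=(N_A)_{A\in V}$. Hence $N=\tau u+O(\lambda)$ for some real $\tau$. The normalization of $u$ gives $I(t)=\sum_\rho N_\rho I(\rho)=\tau+O(\lambda)$, which proves the first inequality. Induction along the derivation of $s\in\Omega_A$ gives $|N_s-q(s)N_A|\le|s|\lambda$, which proves the second. □

Call $t$ *typical* if (2) holds with $j=|t|$ and $\lambda=j^{4/5}$. The errors in (2) are then $O(I(t)^{5/6})$. By (1),

$$\sum_{t\in\Omega_R\text{ atypical},\ I(t)\ge y}|t|\,q(t)=O\big(e^{-cy^{3/5}}\big). \tag{3}$$

Let $\nu_R$ be the law of $I$ under $q$ on $\Omega_R$. The next lemma shows that, far from the origin, this law is locally uniform.

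**Lemma 4.3**

*(a) For recursive $A$, the $q$-masses of $\{s\in\Omega_A:|s|\ge y\}$ and $\{s\in\Omega_A:I(s)\ge y\}$ are each asymptotic to a positive multiple of $y^{-1/2}$.*

*(b) There is a function $b_R$, with $e^{-\sqrt y}\le b_R(y)\le C$ for large $y$, such that*

$$\frac1{b_R(y)}\int\varphi(w-y)\,\nu_R(dw)\to\int\varphi(w)\,dw\qquad(y\to\infty)$$

*for every almost everywhere continuous $\varphi$ with $|\varphi(w)|\le Ce^{-c|w|}$.*

*Proof.* The nodes labeled $A$ in a $q$-tree with root $A$ form a single-type Galton–Watson tree. It is almost surely finite and has infinite expected size by Lemma 4.1, so its offspring mean is one. The offspring variance is positive by (A2). It is also finite. Indeed, setting row $A$ of $Q$ to zero lowers the spectral radius, so the derivation stopped at $A$ is subcritical with bounded offspring.

For such a tree, the probability of exactly $j$ nodes is asymptotic to $cj^{-3/2}$ along an arithmetic progression, and is zero elsewhere [8]. Thus, along that progression,

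$$q\{s\in\Omega_A:N_A(s)=j\}\sim cj^{-3/2}. \tag{4}$$

For typical trees, $N_A(s)$, $|s|$ and $I(s)$ are asymptotically proportional. So (3) and (4) give (a). For (b) we prove two claims.

CLAIM 1 Let $s,s'$ be phrases with the same root, let $d=I(s')-I(s)$, and fix $K$. Uniformly over Borel sets $J\subseteq[y-K,y+K]$,

$$\nu_R(J+d)=\big(1+O(y^{-1/6})\big)\nu_R(J)+O\big(e^{-cy^{3/5}}\big).$$

*Proof.* Replacing a marked occurrence of $s$ by $s'$ is a bijection between marked trees. Therefore

$$\sum_{t:\,I(t)\in J}q(t)\frac{N_s(t)}{q(s)}=\sum_{t:\,I(t)\in J+d}q(t)\frac{N_{s'}(t)}{q(s')}.$$

For typical $t$, both fractions equal $u_By(1+O(y^{-1/6}))$, where $B$ is the common root. The atypical trees are covered by (3). ◀

Fix one such difference $d>0$ and put $b_R(y)=\nu_R([y,y+d))/d$.

CLAIM 2 We have $b_R(y)\ge\exp(-O(y^{13/30}))$.

*Proof.* First let $R=A$ be recursive. Choose $j=u_Ay+O(1)$ in the progression of (4). Apply Lemma 4.2 with $\lambda=|t|^{3/5}$ to all sizes $|t|\ge j$. Together with (1), it shows that trees of total mass at least $cy^{-3/2}$ have $I(t)=y+O(y^{3/5})$.

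Hence $b_A(y+id)\ge y^{-3}$ for some integer $i=O(y^{3/5})$. Applying Claim 1 $|i|$ times gives

$$y^{-3}\le \exp\big(O(y^{3/5-1/6})\big)\Big(b_A(y)+O\big(ye^{-cy^{3/5}}\big)\Big),$$

which proves the claim for $A$. For $R=S$, fix a frame $f$ with leaf $A$ and use $\nu_S(J+I(f))\ge q(f)\nu_A(J)$. ◀

The additive error in Claim 1 is thus $o(b_R(y))$. In particular, $b_R(y+d)/b_R(y)\to1$. For every $\varepsilon>0$, all large $y$ and all integers $i$, it follows that

$$b_R(y+id)\le C_\varepsilon\, e^{\varepsilon|i|}\,b_R(y). \tag{5}$$

Here we iterate the ratio limit if $y+id$ exceeds a suitable constant, and use Claim 2 otherwise.

The measures $\nu_R(y+\cdot)/b_R(y)$ are therefore locally bounded. By Claim 1, every vague limit point is invariant under all the differences in (A3), and hence under all translations. It is thus a multiple of Lebesgue measure, and the definition of $b_R$ makes the multiple one. Finally, (5) extends the convergence to the stated functions $\varphi$. □

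### 4.3. New Parses

From now on, put

$$L=\log k,\qquad x(t)=k\,p(t),\qquad M=\mathbb P(T\text{ is new}),\qquad \gamma(x)=\frac{x^{-\alpha}e^{-x}}{\Gamma(1-\alpha)}\quad(x>0).$$

**Lemma 4.4**

*(a) We have $M=k^{\alpha-1+o(1)}$ and $\mathbb P(T\text{ is unseen})\sim(1-r)^{1-\alpha}M$. For fixed $K$, we have $\mathbb P(x(T)\le K)=O(M)$.*

*(b) The laws of $x(T)$ under $\mathbb P^*$ and of $x(T)/(1-r)$ under $\mathbb P^\circ$ converge to the law with density $\gamma$. Under both measures, $T$ is atypical with probability $O(1/L)$.*

*(c) For bounded continuous $\varphi\ge0$ on $(0,\infty)$,*

$$\frac1{mM}\sum_{t\in\mathrm{HC}\text{ new}}\varphi(x(t))\to\int_0^\infty\varphi(x)\gamma(x)\,dx\quad\text{in probability}.$$

*(d) We have $\mathbb E^*\big[\,|T|\,\mathbf 1\{T\text{ has no derivation from two attested fragments}\}\big]\to0$.*

*Proof.* We have $x(t)=e^{L-I(t)}$ and

$$p(t)=z_S(\alpha)\,k^{\alpha-1}\,x(t)^{1-\alpha}\,q(t). \tag{6}$$

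The probability that $t$ is new is $(1-x(t)/k)^k$. As a function of $x$, this is at most $e^{-x}$ and converges to it locally uniformly. Lemma 4.3(b) therefore gives

$$\mathbb E\big[\varphi(x(T))\mathbf 1\{T\text{ new}\}\big]=z_S(\alpha)k^{\alpha-1}b_S(L)\Big(\int_0^\infty\varphi(x)x^{-\alpha}e^{-x}dx+o(1)\Big)$$

for bounded continuous $\varphi$, and also for $\varphi(x)=x$. The same calculation applies with $e^{-x/(1-r)}$ or $\mathbf 1\{x\le K\}$ in place of $e^{-x}$. This proves (a) and the limits in (b).

A parse with $I(t)<L/2$ is new with probability at most $e^{-\sqrt k}$. By (3) and (6), the other atypical parses have conditional probability $O(e^{\sqrt L-cL^{3/5}})$. This completes (b).

In (c), the mean converges by (b). The expected conditional variance given EC is $O(1/(mM))$. For distinct parses, the events of being new are negatively correlated. So the conditional mean has variance at most

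$$\frac C{M^2}\sum_tp(t)^2(1-p(t))^k=\frac{C\,\mathbb E^*[x(T)]}{kM}.$$

Both bounds tend to zero.

For (d), let $\ell\ge2$ bound the lengths of right-hand sides, and put $\eta=1/(5\ell)$. It suffices to bound the unconditioned expectation over new parses by $o(M)$. Parses with $I(t)<L/2$ contribute $O(Le^{-\sqrt k})$. By (1) and (6), those with $I(t)>(1+\eta)L$ contribute $O(Lk^{-(1+\eta)(1-\alpha)})$.

In any other parse, take a deepest node whose subtree $s$ has $I(s)\ge2\eta L$. Then $I(s)\le2\ell\eta L+C<L/2$ for large $n$. So this node is not the root, and it defines a cut $(f,s)$ with $I(f)\le(1-\eta)L$. A sample from the source contains $f$ with probability at least $k^{\eta-1}$. It contains $s$ with probability at least $c\,p(s)\ge ck^{-1/2}$. Both are thus attested except with probability $O(\exp(-k^\eta))$, which suffices. □

We use two consequences repeatedly. First, by Markov's inequality, for any $Y=Y(\mathrm{EC},t)\ge0$,

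$$\mathbb E^*[Y(\mathrm{EC},T)]\to0\quad\Longrightarrow\quad\sum_{t\in\mathrm{HC}\text{ new}}Y(\mathrm{EC},t)=o_P(mM). \tag{7}$$

Second, the number $m'$ of derivable held-out parses satisfies $m'/m\to1$ in probability. This number normalizes the weights at $S$.

### 4.4. The Number of Ties

Suppose that $x(t)\le K$. Uniformly over sets $E$ of parses that do not contain $t$,

$$\mathbb P(\mathrm{EC}\text{ misses }E\mid t\text{ is new})=\Big(1-\frac{p(E)}{1-p(t)}\Big)^k=e^{-kp(E)}+O(1/k). \tag{8}$$

For a cut $(f,s)$ of $t$, let $E_f$ be the set of completions of $f$ other than $t$. Then $kp(E_f)=x(t)/p(s)-x(t)$. If $t$ is new, then $f$ is attested exactly when EC meets $E_f$.

Two distinct cuts whose phrases have equal size lie at nodes neither of which is above the other. Only $t$ completes both frames, so *their sets $E_f$ are disjoint*. By (8), events of missing prescribed subsets of these two sets have covariance $O(1/k)$.

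Define

$$\beta_s(x)=1-e^{\,x-x/p(s)},\qquad Z(x)=\sum_s\mu(s)\beta_s(x),$$

where the sum is over all phrases. The function $Z$ is continuous and bounded. Keeping only the phrases with $1/p(s)\ge1+1/x$ and using Lemma 4.3(a), we get

$$Z(x)\ge \frac{c}{\sqrt{\log(e+1/x)}}. \tag{9}$$

Let $D(t)$ be the number of cuts of $t$ with both parts attested, and $D_s(t)$ the number of these with phrase $s$. If $t$ is new and $D(t)>0$, these cuts are exactly its shortest derivations.

**Lemma 4.5** *For each phrase $s$, in $\mathbb P^*$-probability,*

$$D_s(T)/L-\mu(s)\beta_s(x(T))\to0\qquad\text{and}\qquad D(T)/L-Z(x(T))\to0.$$

*Proof.* By Lemma 4.4(b), we may condition on $T=t$ with $t$ typical and $x(t)\in[1/K,K]$. The phrase $s$ is attested with probability tending to one, and $N_s(t)=(\mu(s)+o(1))L$. By (8), each of the corresponding frames is attested with probability $\beta_s(x(t))+O(1/k)$. The number of attested ones has variance $O(L)$. Chebyshev's inequality gives the first limit.

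For a finite set $F$ of phrases, the number of cuts with a phrase outside $F$ is

$$\sum_{A\in V}N_A(t)-\sum_{s\in F}N_s(t)=L\Big(\sum_{s\notin F}\mu(s)+o(1)\Big).$$

Letting $F$ grow gives the second limit. □

## 5. Properties of DOP\* in the Limit

### 5.1. DOP\* Learns a Critical Grammar

For $s\in\Omega_A$ with $A\in V$, define

$$h(s)=\int_0^\infty\frac{\beta_s(x)}{Z(x)}\,\gamma(x)\,dx,\qquad \pi_\infty(s)=\frac{p(s)^\alpha h(s)}{\sum_{s'\in\Omega_A}p(s')^\alpha h(s')}.$$

Put $\pi_\infty(f)=0$ for fragments with a nonterminal leaf.

By (9), the integral $\int\gamma/Z$ is finite. It bounds $h(s)$ from above and is its limit as $p(s)\to0$. Since $p(s)$ is bounded away from one, $h$ is also bounded away from zero. Hence

$$c\,p(s)^\alpha\le\pi_\infty(s)\le C\,p(s)^\alpha. \tag{10}$$

**Theorem 5.1** *Under the even rule and under the random rule, for every splitting ratio $r$,*

$$\sum_{f:\ \mathrm{root}(f)\ne S}|\pi(f)-\pi_\infty(f)|\to0\quad\text{in probability}.$$

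*Proof.* Only new held-out parses contribute fragments with a root other than $S$. A derivation of $t$ has at most $|t|$ fragments. By Lemma 4.4(d) and (7), derivations of length three or more therefore contribute a total count of $o_P(mM)$. Likewise, only $o_P(mM)$ held-out parses are underivable. Each remaining new parse contributes a total count of one to phrases. By Lemma 4.4(c),

$$\sum_{f:\ \mathrm{root}(f)\neq S}\mathrm{cnt}(f)=(1+o_P(1))\,mM. \tag{11}$$

This holds for every rule for ties.

Under the even rule, such a parse contributes $D_s(t)/D(t)\le1$ to the phrase $s$. By Lemma 4.5 and (7), we may replace this ratio by $\mu(s)\beta_s(x(t))/Z(x(t))$, with a total error of $o_P(mM)$. Lemma 4.4(c) now gives

$$\mathrm{cnt}(s)/(mM)\to\mu(s)h(s)\quad\text{in probability}. \tag{12}$$

Under the random rule, the contribution of these parses has the same conditional mean given TB. Its conditional variance is at most the number of new held-out parses. So (12) holds again.

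By the definition of $Z$, the limits in (12) sum to one. Together with (11), this shows that for every $\varepsilon>0$ the fragments outside a suitable finite set of phrases have total count at most $\varepsilon mM$, with probability tending to one. The convergence therefore holds in $\ell^1$. Normalizing for each root label finishes the proof. □

**Corollary 5.2** *Let $A$ be a recursive nonterminal.*

*(a) Under $\pi_\infty$, the phrases in $\Omega_A$ of size at least $j$ have total weight asymptotic to a positive multiple of $j^{-1/2}$. In particular, the expected size is infinite.*

*(b) The $j$-th largest value of $\pi_\infty$ on $\Omega_A$ is $j^{-1+o(1)}$. The $j$-th largest value of $p$ on $\Omega_A$ is $j^{-1/\alpha+o(1)}$.*

*Proof.* The ratio $\pi_\infty(s)/q(s)$ has a positive limit as $|s|\to\infty$ in $\Omega_A$. So (a) follows from Lemma 4.3(a).

The number of $s\in\Omega_A$ with $I(s)\le y$ is at most $z_A(\alpha)e^{\alpha y}$. Lemma 4.3(b), applied to the interval $[y-1,y]$, shows that it is at least $e^{\alpha y-o(y)}$. This gives the statement about $p$, and (10) gives the one about $\pi_\infty$. □

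Neither the exponent $1/2$ nor the Zipf exponent $1$ depends on the source. In the example of Subsection 4.1, phrases with a mean length of $1.25$ words are replaced by phrases of infinite mean length.

### 5.2. DOP\* Misestimates Unseen Parses

Different STSGs can define the same distribution, so wrong weights need not imply wrong parse probabilities. We now compute the latter. The following lemma lets us discard parts of $\hat p$ that have small total mass.

**Lemma 5.3** *An event that depends only on* TB *and has probability tending to one also has $\mathbb P^\circ$-probability tending to one. Further, let $\xi:\Omega\to\mathbb R$ depend only on* TB*, and suppose that $\sum_t|\xi(t)|\le\varepsilon M$ with probability tending to one. Then, for all $K,\delta>0$,*

$$\limsup_{n\to\infty}\ \mathbb P^\circ\big(x(T)\le K,\ k|\xi(T)|>\delta\big)\le CK\varepsilon/\delta.$$

*Proof.* An event about TB is independent of $T$. If it has probability $o(1)$, its intersection with $\{x(T)\le K\}$ has probability $o(M)$ by Lemma 4.4(a). The first statement follows because $x(T)$ is tight under $\mathbb P^\circ$.

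If $\sum_t|\xi(t)|\le\varepsilon M$, then at most $\varepsilon Mk/\delta$ parses have $k|\xi(t)|>\delta$. Those among them with $x(t)\le K$ have total probability at most $K\varepsilon M/\delta$. Divide by the probability that $T$ is unseen. □

For distinct phrases $s,s'$ with the same root, write $x'=x\,p(s')/p(s)$ and put

$$G_{s,s'}(x)=\mu(s)\,\pi_\infty(s)\,\frac{x'\big(e^{-x'}-e^{\,x-x/p(s)}\big)}{Z(x')}.$$

Let $G(x)$ be the sum of these nonnegative terms over all such ordered pairs.

**Theorem 5.4** *Under the even rule,*

$$k\,\hat p(T)-G\big(k\,p(T)\big)\to0\quad\text{in }\mathbb P^\circ\text{-probability}.$$

*The function $G$ is positive and continuous, and $G(x)=x^{\alpha+o(1)}$ both as $x\to0$ and as $x\to\infty$.*

*Proof.* We establish three claims.

CLAIM 1 The series for $G$ converges locally uniformly, and $G$ has the stated properties.

*Proof.* By (9), we have $x'e^{-x'}/Z(x')\le Cx'^\alpha$. With (10), this gives $G_{s,s'}(x)\le Cx^\alpha q(s)q(s')$. Local uniform convergence, continuity and the bound $G(x)\le Cx^\alpha$ follow. For a recursive root $A$ we have $p(s)+p(s')<1$, so the corresponding terms are positive.

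For the lower bounds, use only pairs in $\Omega_A$ with $1\le x'\le2$.

As $x\to0$, fix $s'$ and let $s$ vary. Since $x/p(s)=x'/p(s')$, each term is at least $c\,q(s)^2\ge c\,x^\alpha q(s)$. By Lemma 4.3(b), the admissible $s$ have total $q$-mass $x^{o(1)}$.

As $x\to\infty$, fix $s$ and let $s'$ vary. Each term is at least $c$, and by the same lemma there are $x^{\alpha+o(1)}$ terms. ◀

For phrases $s,s'$ with the same root, possibly equal, define

$$\hat p_{s,s'}(t)=\pi(s)\sum_f\frac{C(f\circ s',\mathrm{HC})}{m'\,D(f\circ s')}.$$

The sum is over the frames $f$ for which $f\circ s=t$ and $(f,s')$ is a shortest derivation of $f\circ s'$. This is the part of $\hat p(t)$ obtained by removing $s'$ from a held-out parse and inserting $s$. It vanishes on unseen parses if $s=s'$.

CLAIM 2 For every $\varepsilon>0$ and every sufficiently large finite set $F$ of pairs, with probability tending to one,

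$$\sum_{t\text{ unseen}}\Big|\hat p(t)-\sum_{(s,s')\in F}\hat p_{s,s'}(t)\Big|\le\varepsilon M.$$

*Proof.* Consider the derivations whose first fragment is not a complete parse. They include all derivations of unseen parses. Their total probability is at most the number of new held-out parses divided by $m'$, which is $(1+o_P(1))M$.

The functions $\hat p_{s,s'}$ account for disjoint parts of this probability. By the proof of (12), the total mass of $\hat p_{s,s'}$ is $\big(\pi_\infty(s)\mu(s')h(s')+o_P(1)\big)M$. These constants sum to one over all pairs. ◀

CLAIM 3 For fixed $s\ne s'$, we have $k\hat p_{s,s'}(T)-G_{s,s'}(x(T))\to0$ in $\mathbb P^\circ$-probability.

*Proof.* We may restrict attention to parses $t$ with $x=x(t)\in[1/K,K]$, and assume that $s'$ is attested. Each parse $t'=f\circ s'$ in the sum then has $x(t')=x'$ in a fixed compact subset of $(0,\infty)$.

Replace $D(t')$ by $LZ(x(t'))$. The total absolute change in $\hat p_{s,s'}$ is at most

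$$\frac1{m'}\sum_{t'}\Big|1-\frac{D(t')}{LZ(x(t'))}\Big|,$$

summed over the new held-out parses with $x(t')$ in that compact set. The summand is bounded by (1), so the change is $o_P(M)$ by Lemma 4.5 and (7). Lemma 5.3 permits the replacement. It remains to evaluate

$$\frac{k\,\pi(s)}{m'LZ(x')}\sum_{f:\,f\circ s=t}Y_f,\qquad Y_f=C(f\circ s',\mathrm{HC})\,\mathbf 1\{f\circ s'\text{ is new and }f\text{ is attested}\}.$$

Condition on a typical $t$ being unseen. The corpora EC and HC remain independent. The indicator in $Y_f$ equals the indicator that EC misses $f\circ s'$, minus the indicator that it misses $E_f$. By (8),

$$\mathbb E\,Y_f=\frac mk\,x'\big(e^{-x'}-e^{\,x-x/p(s)}\big)+O(1/k).$$

The $Y_f$ have bounded second moments. Their covariances are $O(1/k)$, because the sets $E_f$ are disjoint and the counts in HC are multinomial. There are $(\mu(s)+o(1))L$ of them. The claim now follows from Chebyshev's inequality, Theorem 5.1 and Lemma 5.3. ◀

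To finish, apply Claim 3 to the pairs of distinct phrases in $F$. Bound the rest of $\hat p$ by Claim 2 and Lemma 5.3, and the rest of $G$ by Claim 1. Then let $F$ and $K$ grow, in that order. □

**Corollary 5.5** *Under the even rule, the $\mathbb P^\circ$-law of $\hat p(T)/p(T)$ converges to a probability law on $(0,\infty)$ that gives positive mass to every nonempty open interval. In particular, this estimator is not consistent on unseen parses for any source satisfying (A1)–(A3).*

*Proof.* The limit is the law of $G(X)/X$, where $X/(1-r)$ has density $\gamma$. The function $G(x)/x$ is positive and continuous. Since $\alpha<1$, it tends to $\infty$ as $x\to0$ and to $0$ as $x\to\infty$. □

Thus DOP\* does generalize: it gives most unseen parses a probability within a bounded factor of the truth, where maximum likelihood gives zero. However, errors by any prescribed factor persist on a positive fraction of them.

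## 6. A Rule for Ties That Is Consistent on Unseen Parses

The distortion in Theorem 5.4 arises when a frame passes probability between parses that are not equally likely. This suggests exchanging only phrases of equal probability. Such phrases can be recognized without estimating any weight of the source.

### 6.1. The Anagram Rule

Call two phrases *anagrams* if they have the same root and the same multiset of context-free productions. Fix a sequence $\omega_n\to\infty$ with $\omega_n=o(\log\log n)$. The *anagram rule* is as follows.

1. Consider the anagram classes with at most $\omega_n$ members whose phrases have size at most $\omega_n$ and use only productions found in EC. Let $\mathcal K$ be a largest one, chosen by a fixed ordering. If there is none, let $\mathcal K$ be empty.
2. Call a cut $(f,s)$ *clean* if $s\in\mathcal K$, the frame $f$ is attested, and no parse $f\circ s'$ with $s'\in\mathcal K$ occurs in EC.
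3. If some shortest derivations of a held-out parse are clean cuts, choose all of these. Otherwise choose any one shortest derivation.

This is one of the choices permitted in [15]. The rest of the estimator is unchanged.

### 6.2. Consistency

**Theorem 6.1** *With the anagram rule,* DOP\* *is consistent on unseen parses for every source satisfying (A1)–(A3). It remains consistent for all distributions in the sense of [15], and it has at most $2\sum_{t\in\mathrm{HC}}|t|$ fragments.*

*Proof.* The proof of [15, Theorem 5.1] does not depend on how ties are broken. A parse $t$ has fewer than $|t|$ cuts, and each of its derivations has at most $|t|$ fragments. This proves the second sentence.

With probability tending to one, EC contains every production of the source, and $\mathcal K$ then depends only on $n$. By Lemma 5.3, we may work with this deterministic class. Put $\kappa=|\mathcal K|\le\omega_n$.

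We first check that $\kappa\to\infty$. Take the fragment $g$ from the proof of Lemma 4.1 and a smallest phrase $s_0$ with the same root. The binary bracketings built from $j$ copies of $g$ and $j+1$ copies of $s_0$ are distinct anagrams. So there are arbitrarily large classes, and each is eventually admitted in Step 1.

The members of $\mathcal K$ have a common probability $p_0$ and a common value $\mu_0$ of $\mu$. Both are at least $e^{-C\omega_n}=L^{-o(1)}$. In particular, we may assume that all members are attested, so that every clean cut is a shortest derivation. Their common size tends to infinity, and therefore $\kappa p_0\to0$.

Fix $K$. For $x\in[1/K,K]$, put

$$\chi(x)=e^{-(\kappa-1)x}-e^{\,x-x/p_0},\qquad\Delta(x)=\kappa\mu_0L\,\chi(x).$$

Since $\kappa=o(\log L)$ and $1/p_0-\kappa\to\infty$, we have $\Delta(x)=L^{1+o(1)}$ uniformly in $x$. Let $W_s(t)$ count the clean cuts of $t$ with phrase $s$, and put $W(t)=\sum_{s\in\mathcal K}W_s(t)$.

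CLAIM 1 Let $t$ be typical with $x=x(t)\in[1/K,K]$, and condition on $t$ being new. Uniformly in $t$, the ratio $W(t)/\Delta(x)$ tends to one in mean. Moreover, with probability tending to one, $W_s(t)=(1+o(1))\Delta(x)/\kappa$ simultaneously for all $s\in\mathcal K$.

*Proof.* For large $n$ we have $\omega_n\le\log|t|$. Typicality then gives

$$N_s(t)=\mu_0L+O(L^{5/6})=(1+o(1))\mu_0L.$$

By (8), each of these cuts is clean with probability $\chi(x)+O(1/k)$, and the covariances are $O(1/k)$. So $W_s(t)$ has mean $(1+o(1))\Delta(x)/\kappa=L^{1+o(1)}$ and variance $O(L)$. This gives the convergence in mean. The second statement follows from Chebyshev's inequality and a union bound over the $\kappa$ phrases. ◀

As $K$ is arbitrary, Claim 1 and (7) show that only $o_P(mM)$ new held-out parses lack a clean cut. By (11),

$$\sum_{s\in\mathcal K}\pi(s)\to1\quad\text{in probability}. \tag{13}$$

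For parses with $x(t)\in[1/K,K]$, define

$$\tilde p(t)=\frac1{m\,\Delta(x(t))}\sum_{s\in\mathcal K}\pi(s)\,U_s(t),\qquad U_s(t)=\sum_{f:\,(f,s)\text{ a clean cut of }t}\ \sum_{s'\in\mathcal K}C(f\circ s',\mathrm{HC}).$$

CLAIM 2 The sum of $|\hat p(t)-\tilde p(t)|$ over the unseen parses with $x(t)\in[1/K,K]$ is $o_P(M)$.

*Proof.* New held-out parses without a clean cut contribute weight $o_P(M)$ at the start symbol. The other new held-out parses contribute frames of total weight $(1+o_P(1))M$. By (13), the derivations that continue these frames with a fragment outside $\mathcal K$ have probability $o_P(M)$.

For $s\in\mathcal K$, whether $(f,s)$ is clean depends only on $f$. Also, $x(f\circ s')=x(f\circ s)$ for all $s'\in\mathcal K$. The remaining part of $\hat p$ is therefore given by the formula for $\tilde p$, with $m'W(f\circ s')$ in place of $m\Delta(x(t))$ in each term. The total difference is at most

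$$\frac1m\sum_{t'}\Big|\frac m{m'}-\frac{W(t')}{\Delta(x(t'))}\Big|,$$

summed over the new held-out parses with $x(t')\in[1/K,K]$.

Replacing $m/m'$ by one costs $o_P(M)$. The typical parses then contribute $o_P(M)$ by Claim 1 and (7). For atypical parses, the summand is at most $L^{o(1)}$ by (1). They have $\mathbb P^*$-probability $O(1/L)$, so (7) applies to them too. ◀

Now let $t$ be typical with $x=x(t)\in[1/K,K]$. Condition on $t$ being unseen, and on an EC for which the simultaneous estimates of Claim 1 hold.

The terms of $U_s(t)$ with $s'=s$ vanish. Because the sets $E_f$ are disjoint, the other terms count occurrences of $(\kappa-1)W_s(t)$ distinct parses, each of probability $p(t)$. Hence $U_s(t)$ is binomial with mean

$$\frac{m\,p(t)}{1-p(t)}\,(\kappa-1)\,W_s(t)=(1+o(1))\,m\,p(t)\,\Delta(x)=L^{1+o(1)}.$$

By Chebyshev's inequality and a union bound, with probability tending to one all $\kappa$ variables $U_s(t)$ are within a factor $1+o(1)$ of their means. Then

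$$\tilde p(t)=(1+o(1))\,p(t)\sum_{s\in\mathcal K}\pi(s).$$

By (13), Claim 2 and Lemma 5.3, it follows that $\hat p(T)/p(T)\to1$ in $\mathbb P^\circ$-probability on the event $x(T)\in[1/K,K]$. Lemma 4.4(b) allows us to let $K\to\infty$. □

## 7. Conclusions

All rules for ties give DOP\* the same consistency guarantee, but they generalize differently. With ties shared evenly, DOP\* learns phrase weights that agree, up to bounded factors, with those of the critical grammar associated with the source. Its probabilities for unseen parses are then distorted by the explicit function $G$. With the anagram rule, the same algorithm gives unseen parses asymptotically their true probabilities and keeps its guarantee for arbitrary distributions.

The results have two limitations. They concern PCFG sources satisfying (A1)–(A3), and we have not treated lattice sources or general STSG sources. They are also asymptotic, with averages taken over only about $\log n$ cuts per parse, so convergence is likely to be slow. Whether the choice among shortest derivations matters for parsing accuracy on existing treebanks remains a question for experiment.
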